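# Sharp Detection Boundaries for Order-Constrained Spectral Causality in Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the sample size, including its constant, at which dependence between two $d$-dimensional Gaussian time series becomes detectable from $L$ lags. Dependence is measured by the largest canonical correlation $\delta$ between the lag vectors. As $L\to\infty$, for weakly coupled series and arbitrary growth of $d$, the critical sample size is
$$T_*=\frac{dL}{\delta^2}\,\Theta\!\left(\frac{\log L}{d}\right),$$
where $\Theta$ is given by a variational formula. Below $T_*$, no test has nontrivial worst-case power. Above $T_*$, the spectral test is uniformly consistent without knowledge of the marginal spectra. One has $T_*\sim dL/\delta^2$ when $d\gg\log L$, and $T_*\sim 0.68698\ldots\,L\log L/\delta^2$ when $d\ll\log L$. This sharpens, extends and corrects the detection theorems of Rodriguez Dominguez, whose linear scale $L/\delta^2$ fails even for a rank-one VAR($L$) alternative. We also find the exact order of the barrier for edge-based tests, and the asymptotic norm of Gaussian block Toeplitz matrices for every block size.

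## 1. Introduction

Order-constrained spectral causality [18] studies directional dependence through the whitened cross-covariance operator $A$ between lag vectors of a target and a source. Its main quantitative claim is a separation between two kinds of test. For a scalar pair with $L$ lags and a rank-one operator of norm $\delta$, entrywise-stable tests are said to need $L^2\log L/\delta^2$ observations. The test based on $\|\widehat A\|$ is said to succeed at the optimal scale $L/\delta^2$.

Three issues remain. No lower bound over all tests is proved in [18], so optimality is open. The entrywise-stable tests defined there are Lipschitz maps into $\{0,1\}$, hence constant. Finally, $\widehat A$ is treated as if its errors were independent, whereas lag vectors overlap and the errors are nearly Toeplitz. This last point changes the rate.

This paper solves the detection problem for the lag-embedded operator. We allow vector-valued series and alternatives of any rank, and we prove upper and lower bounds that agree to a factor $1+o(1)$. The spectral test turns out to be optimal, including the constant, for every relation between $d$ and $L$.

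The proof splits the noise into about $L$ frequency bands. Two quantities then matter: the probability that one band produces a false alarm, and the evidence that a signal hidden in one band leaves behind. A single Gaussian identity bounds both by the same exponent.

Section 2 reviews earlier work. Section 3 states the results, Section 4 describes the test, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Related Work

### 2.1 Spectral Causality and Minimax Testing

Besides its detection theorems, [18] states an axiomatic uniqueness theorem for a supremum–infimum functional. We do not use it. It needs further hypotheses, since $\sup_\tau\operatorname{tr}C(\tau)$ satisfies its five axioms and does not vanish on constant families.

For unstructured noise, the outlier transition goes back to [1], and its version for canonical correlations is in [4]. Detection below the transition is studied in [15, 17]; our second-moment argument is of that kind. Tests for Toeplitz covariances under smoothness or sparsity are given in [5, 6]. Averaging truncated likelihood ratios over independent locations, and randomizing signs, are classical devices [12].

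### 2.2 Random Toeplitz Matrices

Meckes [14] found the order $\sqrt{L\log L}$ for the norm of a random Toeplitz matrix. Xiao and Wu [23] found the corresponding logarithm for sample autocovariance matrices. Sen and Virág [20] obtained the constant by localizing in frequency, and Onatski [16] treated nonsymmetric matrices. The constant had been computed in [8]. We borrow the localization idea and implement it by an exact averaging identity. Block Hankel matrices with many independent blocks are studied in [13].

### 2.3 Free Probability and Large Deviations

The inequalities of [2, 3] give the null edge of our noise matrix when $d\gg\log^3L$. In that range, [3] also locates the outlier created by a signal of rank $o(d)$. We need a lower bound for signals of any rank, down to $d\asymp\log L$.

The noise in one band is a Kronecker random matrix. Guionnet, Husson and Reker [10] proved a large deviation principle for its top eigenvalue, using the tilting method of [9]. Lemma B.2 is an upper bound of that type, and its proof adapts that method.

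Thus the null limit in Theorem 3.2(b) was known for $d=1$ and for $d\gg\log^3L$. To our knowledge, the minimax boundary is new in every regime.

## 3. Detection Framework

### 3.1 Basic Setup and the Boundary Function

All limits are taken as $L\to\infty$, with $d\ge1$ and $T$ depending on $L$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. "W.h.p." means with probability tending to one.

Let $R=\sum_a\lambda_af_af_a^*$ be a positive operator of finite rank on $L^2([0,1];\mathbb C)$. With $\hat f(\xi)=\int f(y)e^{-2\pi iy\xi}dy$, put
$$\widehat R=\sum_a\lambda_a|\hat f_a|^2,\qquad \Phi(R)=\int_{\mathbb R}\widehat R(\xi)^2d\xi,\qquad \psi(R)=\operatorname{tr}\big(R-\log(I+R)\big).$$
Define
$$\mathcal J(\lambda)=\inf_{R\ne0}\ \sup_{s\ge0}\Big\{2\psi(sR)-\frac{s^2}{\lambda}\Phi(R)\Big\},\qquad \Theta(\kappa)=\inf\{\lambda>0:\mathcal J(\lambda)>\kappa\}.$$
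The constant of [8, 20] is
$$c_*=\sup\Big\{\int|\hat f|^4:\ f\in L^2[0,1],\ \|f\|=1\Big\}=0.686981\ldots$$

**Proposition 3.1 (Boundary function).** *The function $\Theta$ is continuous and nondecreasing on $[0,\infty)$, $\Theta(0)=1$, and*
$$\max\{1,c_*\kappa\}\le\Theta(\kappa)\le\big(\sqrt2+\sqrt{c_*\kappa}\big)^2 .$$
*If $\lambda>\Theta(\kappa)$, then $\mathcal J(\lambda)>\kappa$. If $\kappa>0$ and $\lambda<\Theta(\kappa)$, then $\mathcal J(\lambda)<\kappa$.*

The proof is in Appendix A. Throughout, we set
$$\theta_*=\Theta\Big(\frac{\log L}{d}\Big)^{1/2},\qquad \delta_*=\theta_*\sqrt{\frac{dL}{T}},\qquad t_*=\Big(\theta_*+\frac1{\theta_*}\Big)\sqrt{\frac{dL}{T}},\qquad \rho=\sqrt{\frac{L(d+\log L)}{T}}.$$
By Proposition 3.1, $\delta_*\asymp t_*\asymp\rho$.

### 3.2 Gaussian Matrix Model

For real $d\times d$ matrices $B=(B_k)_{|k|<L}$, let $\mathcal T(B)=(B_{i-j})_{i,j=1}^L$. Let $Z=(Z_k)$ have independent standard normal entries. We observe
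$$\widehat M=M+T^{-1/2}\mathcal T(Z),\qquad M=\mathcal T(B).$$
For $L=1$ this is the matrix model of [18].

**Theorem 3.2 (Sharp detection boundary).** *Fix $\varepsilon\in(0,1)$.*

*(a) Every sequence of tests $\chi$ satisfies*
$$\inf_{\|M\|\ge(1-\varepsilon)\delta_*}\mathbb P_M(\chi=1)\le\mathbb P_0(\chi=1)+o(1).$$

*(b) If $M=0$, then $\|\widehat M\|/t_*\to1$ in probability.*

*(c) Uniformly over $\|M\|\ge(1+\varepsilon)\delta_*$, we have $\|\widehat M\|\ge(1+\varepsilon^2/5)\,t_*$ w.h.p.*

**Edge-based procedures.** We replace entrywise stability by the following condition.

**Definition 3.3 (Edge-based test).** A test is *edge-based* if it depends only on the absolute values of the entries of $\widehat M$.

This covers every way of combining two-sided edgewise $p$-values. Examples are thresholding, false discovery rate rules, higher criticism and the Wald test.

**Theorem 3.4 (Edge-based barrier).** *If $T\delta^2=o(dL^{3/2})$, every edge-based test has power at most its size plus $o(1)$ against the rank-one alternative $M=\delta\mathbf 1\mathbf 1^\top/(dL)$. If $T\delta^2/(dL^{3/2})\to\infty$, the Wald test is uniformly consistent against $\|M\|\ge\delta$.*

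Both theorems are proved in Appendix C.

### 3.3 Time-Series and VAR Generalization

Let $(X_t,Y_t)\in\mathbb R^d\times\mathbb R^d$ be centered, stationary and Gaussian. Normalize spectral densities so that standard white noise has density $I$. For a given integer lag $\tau$, which may depend on $L$, stack
$$V_t=(Y_{t+1},\dots,Y_{t+L}),\qquad U_t=(X_{t+1-\tau},\dots,X_{t+L-\tau}).$$
We observe these vectors for $1\le t\le T$. Put $\Sigma_{VU}=\mathbb EV_tU_t^\top$ and $\widehat\Sigma_{VU}=T^{-1}\sum_tV_tU_t^\top$, and define the other blocks likewise. Then
$$A=\Sigma_{VV}^{-1/2}\Sigma_{VU}\Sigma_{UU}^{-1/2},\qquad \widehat A=\widehat\Sigma_{VV}^{-1/2}\widehat\Sigma_{VU}\widehat\Sigma_{UU}^{-1/2}$$
are the operators of [18], with an empty conditioning set.

**Assumptions.** Fix $C_0>1$ and a sequence $\gamma_L\to0$, arbitrarily slow, with $\rho=o(\gamma_L)$. For all $\omega,\omega'$ and $f\in\{f_{XX},f_{YY}\}$, assume:

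- **(A1)** *Conditioning.* $C_0^{-1}I\preceq f(\omega)\preceq C_0I$.
- **(A2)** *Regular marginals.* $\|f(\omega)-f(\omega')\|\le\gamma_L(1+L|\omega-\omega'|)$.
- **(A3)** *Weak coupling.* $\|f_{YX}(\omega)\|\le\gamma_L$.

Any equicontinuous family of marginal spectra satisfies (A2) for a suitable $\gamma_L$. The marginal spectra are unknown.

**Theorem 3.5 (Sharp boundary for time series).** *Fix $\varepsilon\in(0,1)$, and consider all processes satisfying (A1)–(A3).*

*(a) Every sequence of tests satisfies*
$$\inf_{\|A\|\ge(1-\varepsilon)\delta_*}\mathbb P(\chi=1)\le\sup_{A=0}\mathbb P(\chi=1)+o(1).$$

*(b) Uniformly over $A=0$, we have $\|\widehat A\|\le(1+o_{\mathbb P}(1))t_*$. For independent standard white noises, $\|\widehat A\|/t_*\to1$ in probability.*

*(c) Uniformly over $\|A\|\ge(1+\varepsilon)\delta_*$, we have $\|\widehat A\|\ge(1+\varepsilon^2/5)\,t_*$ w.h.p.*

*(d) Without (A2) and (A3), we still have $\|\widehat A-A\|\le C\rho$ w.h.p., where $C$ depends only on $C_0$. If $d=o(\log L)$, then (c) also holds without (A2) and (A3).*

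The proof is in Appendix D. Part (a) uses only processes of the form
$$Y_t=\sum_{|k|<L}B_kX_{t-\tau-k}+\zeta_t, \tag{1}$$
where $X$ and $\zeta$ are independent standard white noises. For $\tau\ge L$, these are stable VAR processes in which influence runs only from $X$ to $Y$.

**Rank-one alternatives.** Restricting to the rank-one alternatives of [18] does not improve the threshold of the spectral test.

**Theorem 3.6 (Failure of the linear scale).** *Let $d=1$ and $T\ge L^2$, and fix $\alpha,\varepsilon\in(0,1)$. In (1), suppose that $\mathcal T(B)$ has rank one, $\|\mathcal T(B)\|\le(1-\varepsilon)\delta_*$ and $\sum_k|B_k|\le2\delta_*$. Then every test $\mathbf 1\{\|\widehat A\|\ge t_L\}$ with deterministic threshold and size at most $\alpha$ at $B=0$ has power at most $\alpha+o(1)$.*

The proof is in Appendix E. The theorem covers the distributed alternative $B_k=\delta/L$. With $\tau=1$, it also covers the stable VAR($L$) process $Y_t=\delta X_{t-L}+\zeta_t$. For $\delta=e^{-L}$, this process mixes geometrically, uniformly in $L$. Taking $T=\lceil CL/\delta^2\rceil$ contradicts the VAR($L$) spectral detection theorem of [18] for every constant $C$.

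The error lies in the concentration lemma used there. It overlooks that $x^\top V_t$, for a unit vector $x$, can have long-run variance of order $L$.

### 3.4 Sample-Size Barriers

Solving $\delta=\delta_*$ for $T$ gives the following critical values.

| Tests | Regime | Critical value of $T\delta^2$ |
|---|---|---|
| All tests, and the spectral test | $d\ll\log L$ | $(1+o(1))\,c_*L\log L$ |
| All tests, and the spectral test | $\log L/d\to\kappa$ | $(1+o(1))\,\Theta(\kappa)\,dL$ |
| All tests, and the spectral test | $d\gg\log L$ | $(1+o(1))\,dL$ |
| Edge-based tests (matrix model) | any $d$ | of order $dL^{3/2}$ |

Edge-based tests therefore lose a factor of order $\sqrt L/(1+d^{-1}\log L)$.

## 4. Methodology

Given a tolerance $\varepsilon\in(0,1)$, the procedure has three steps.

1. Compute $\|\widehat A\|$, the largest sample canonical correlation between $V_t$ and $U_t$.
2. Simulate one array $Z$ and set $\hat t=T^{-1/2}\|\mathcal T(Z)\|$.
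3. Reject if $\|\widehat A\|\ge(1+\varepsilon^2/10)\,\hat t$.

By Theorems 3.2(b) and 3.5, the size tends to zero, and the power tends to one uniformly over $\|A\|\ge(1+\varepsilon)\delta_*$. There is no need to evaluate $\Theta$.

## 5. Conclusion and Future Work

The spectral test attains the minimax boundary for lag-embedded dependence, and that boundary is $dL\,\Theta(\log L/d)/\delta^2$. For scalar series, the logarithm is the cost of searching over frequencies. For high-dimensional series, the cost of searching over directions dominates.

The results are first-order asymptotics for Gaussian processes with $T\gg L(d+\log L)$. The exact constant uses weak coupling; without it, Theorem 3.5(d) still gives the optimal order. Convergence is known to be slow in the scalar case [16], and we make no finite-sample claim. Non-Gaussian innovations, estimated residualization and the regime $T\asymp L(d+\log L)$ are left open.

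## Appendix A. Auxiliary Bounds and Proof of Proposition 3.1

We argue along arbitrary sequences of parameters, which gives uniformity. Passing to subsequences, we assume $\log L/d\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then $d\to\infty$.

Write $\breve N=\begin{pmatrix}0&N\\N^*&0\end{pmatrix}$, and let $\operatorname{Tr}_d$ be the partial trace over $\mathbb C^d$. Let $\Delta_k$ be the $L\times L$ matrix with entries $\mathbf 1\{i-j=k\}$, and put
$$W_L=(dL)^{-1/2}\mathcal T(Z)=(dL)^{-1/2}\sum_k\Delta_k\otimes Z_k .$$

### A.1 Proof of Proposition 3.1

The function $\widehat R$ is linear in $R$. It is the Fourier transform of $x\mapsto\int R(y+x,y)\,dy$. Plancherel's theorem with Cauchy–Schwarz, and the triangle inequality, give respectively
$$\Phi(R)\le\|R\|_F^2,\qquad \Phi(R)\le c_*(\operatorname{tr}R)^2. \tag{2}$$
Both constants are optimal. For the second, this is the definition of $c_*$. For the first, take the positive kernel $g(y-y')$ with $g(x)=(1-|x|/\eta)_+$. Then
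$$\Phi(R)=\int(1-|x|)^2g^2\ge(1-\eta)\int(1-|x|)g^2=(1-\eta)\|R\|_F^2,$$
and we may truncate to finite rank.

Since $2\psi(R)\le\|R\|_F^2$ and $\psi(R)\le\operatorname{tr}R$, it follows that $\mathcal J=0$ on $(0,1)$ and $\mathcal J(\lambda)\le\lambda/c_*$. This proves the lower bound on $\Theta$.

Next write $R=(R-\log(I+R))+\log(I+R)$. The inequality $y^2/2\le e^y-1-y$ for $y\ge0$ gives $\|\log(I+R)\|_F^2\le2\psi(R)$. By (2),
$$\sqrt{\Phi(R)}\le\sqrt{c_*}\,\psi(R)+\sqrt{2\psi(R)}.$$
Choosing $s$ with $2\psi(sR)=a$ yields
$$\Theta(\kappa)\le\frac{(\sqrt a+\sqrt{c_*}\,a/2)^2}{a-\kappa}\qquad(a>\kappa).$$
The choice $a=2\kappa$ gives the upper bound. The choice $a=\kappa^{2/3}$ gives $\Theta(0+)=\Theta(0)=1$.

Finally, convexity gives $\psi(aR)\ge a\psi(R)$ for $a\ge1$. Replacing $s$ by $as$ shows that $\mathcal J(a\lambda)\ge a\mathcal J(\lambda)$. Hence $\Theta(\kappa)\le\Theta(a\kappa)\le a\Theta(\kappa)$. Continuity and the last two assertions follow. ∎

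### A.2 Standard Tools

- **(T1)** If $F$ is an $a$-Lipschitz function of a standard Gaussian vector $g$, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2a^2)}$. The Poincaré inequality states $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. Also $\mathbb E\|Z_k\|\le2\sqrt d$.
- **(T2)** With probability at least $1-2e^{-t}$, $|g^\top Qg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt t+\|Q\|t)$ (Hanson–Wright; see [21]).
- **(T3)** Let $K=A_0\otimes I+\sum_iA_i\otimes H_i$, with fixed Hermitian $A_i$ and independent normalized $d\times d$ GUE matrices $H_i$. Form $k$ by replacing the $H_i$ with free semicircular variables, and let $\mathsf E$ take the trace in these variables. As $d\to\infty$, $\mathbb E\,d^{-1}\operatorname{Tr}_df(K)\to\mathsf Ef(k)$ for Lipschitz $f$ [22]. W.h.p., the spectrum of $K$ lies in any given neighborhood of that of $k$ [11].
- **(T4)** Let $W$ be a centered complex Gaussian $n\times n$ matrix with $\mathbb EWW^*\preceq I$ and $\mathbb EW^*W\preceq I$. Then $\mathbb E\|W\|\le2+C\|\operatorname{Cov}W\|^{1/4}(\log n)^{3/4}$, where $\operatorname{Cov}W$ is the covariance of its entries [2, Corollary 2.2 and Lemma 2.5].
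- **(T5)** A centered Gaussian measure is log-concave. It gives an intersection of symmetric convex sets at least the product of their measures [19].

The matrix $\mathcal T(Z)$ is a corner of a block circulant matrix with $2L-1$ blocks. The Fourier blocks of that matrix are $\sum_ke^{-i\omega k}Z_k$. Apply (T1) to their real and imaginary parts, and use $\theta_*^2\asymp1+d^{-1}\log L$. This gives
$$\mathbb P(\|W_L\|>C\theta_*)\le L^{-2},\qquad \mathbb E\|W_L\|^p\le C_p\theta_*^p. \tag{3}$$
By Cauchy–Schwarz along the diagonals, every real matrix $F$ satisfies
$$\operatorname{Var}\operatorname{tr}(W_LF)\le\|F\|_F^2/d. \tag{4}$$

## Appendix B. Analysis of One Frequency Band

### B.1 Finite Sections

A *section* consists of orthonormal step functions $e_1,\dots,e_r$ on $[0,1]$, extended by zero, and an integer $n\ge1$. Define $r\times r$ matrices
$$C(x)_{ab}=\int\overline{e_a(y)}\,e_b(y-x)\,dy,\qquad C_j=\sqrt n\int_{(j-1)/n}^{j/n}C(x)\,dx\qquad(-n<j\le n).$$
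We identify $r\times r$ matrices with operators on the span of the $e_a$. Put
$$\Phi_C(R_1,R_2)=\sum_j\operatorname{tr}(R_1C_jR_2C_j^*).$$

We have $C_j^*=C_{1-j}$, and $\int_{-1}^1\int_0^1|f(y-x)|^2\,dy\,dx=\|f\|^2$ for $f\in L^2[0,1]$. Jensen's inequality and Plancherel's theorem therefore give, for $R_1,R_2\succeq0$,
$$D:=\sum_jC_jC_j^*=\sum_jC_j^*C_j\preceq I,\qquad \Phi_C(R_1,R_2)\le\int\widehat R_1\widehat R_2\le\Phi\Big(\frac{R_1+R_2}2\Big). \tag{5}$$
By Cauchy–Schwarz, $\|\sum_jC_j\otimes\overline{C_j}\|\le1$.

Any positive finite-rank $R$ can be replaced by an invertible matrix on a section, with the same nonzero eigenvalues and with $\Phi_C(R,R)$ arbitrarily close to $\Phi(R)$. To do so, approximate its eigenvectors by step functions and take $n$ large.

Fix a section. Let $G_j$ be independent $d\times d$ matrices of independent standard complex Gaussians. For $m\in(0,1)$, define
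$$\mathbb W=d^{-1/2}\sum_jC_j\otimes G_j,\qquad K=I-m\breve{\mathbb W}+m^2\operatorname{diag}(D,D)\otimes I_d .$$
Let $K_+=\max\{K,(1-m)^2/2\}$, in the sense of functional calculus.

**Lemma B.1.** *Let $d\to\infty$, and fix $\eta\in(0,1)$.*

*(i) For some $c>0$, with probability at least $1-e^{-cd^2}$,*
$$|d^{-1}\log\det K_+-m^2\operatorname{tr}D|\le\eta,\qquad \|d^{-1}\operatorname{Tr}_dK_+^{-1}-I\|\le\eta.$$

*(ii) Let $N$ be deterministic, of bounded rank, with $m\|N\|\le1-\eta$. Then w.h.p. $K-m\breve N\succ0$, and $d^{-1}\log\det(K-m\breve N)\to m^2\operatorname{tr}D$ in probability.*

*Proof.* Write $\breve{\mathbb W}=\sum A_i\otimes H_i$ as in (T3). Then $\sum A_i^2=\bar D:=\operatorname{diag}(D,D)$. Realize the semicircular variables as $l_i+l_i^*$, where the $l_i$ are creation operators on full Fock space. The operator $a=\sum A_i\otimes l_i$ satisfies $a^*a=\bar D\preceq I$. Hence
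$$k=(1-ma)^*(1-ma)\succeq(1-m)^2 .$$
Since $a^*$ annihilates the vacuum and $k^{-1}=(1-ma)^{-1}(1-ma^*)^{-1}$, we get $\mathsf Ek^{-1}=I$. From $m\,\partial_mk=k-1+m^2\bar D$, it follows that $\partial_m\operatorname{tr}\mathsf E\log k=2m\operatorname{tr}D$. Thus $\operatorname{tr}\mathsf E\log k=m^2\operatorname{tr}D$.

By (T3), the two statistics in (i) have the stated limiting means. Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm. Both statistics are therefore $O(1/d)$-Lipschitz in the Gaussian entries, and (T1) proves (i).

For (ii), (T3) gives $K=K_+$ w.h.p. Unitary invariance in $\mathbb C^d$ gives $\mathbb EK_+^{-1}=(\mathbb E\,d^{-1}\operatorname{Tr}_dK_+^{-1})\otimes I_d=I+o(1)$. For unit $x,y$, the form $\langle x,K_+^{-1}y\rangle$ is $O(d^{-1/2})$-Lipschitz. So the projection $P$ onto the range of $\breve N$ satisfies $\|PK^{-1}P\|\le1+o_{\mathbb P}(1)$. Hence $mK^{-1/2}\breve NK^{-1/2}$ has bounded rank and, w.h.p., norm at most $1-\eta/2$. The claim follows from (i). ∎

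### B.2 A Gaussian Identity

Write $x=(u,v)\in\mathbb C^{2rd}$, with $u,v$ viewed as $r\times d$ matrices. Put $Q_u=uu^*/d$ and $Q_v=vv^*/d$. The variable $\langle u,\mathbb Wv\rangle$ is complex Gaussian with variance $d\,\Phi_C(Q_u,Q_v)$. Therefore
$$\Lambda_x=\exp\{m\langle x,\breve{\mathbb W}x\rangle-m^2d\,\Phi_C(Q_u,Q_v)\}$$
is the likelihood ratio for giving each $G_j$ the mean
$$b_j(x)=m\,d^{-1/2}\,\overline{u^*C_jv}. \tag{6}$$
By bilinearity of $\Phi_C$,
$$-\langle x,Kx\rangle=\log\Lambda_x-|x|^2+m^2d\,\big[\Phi_C(Q_u-I,Q_v-I)-\operatorname{tr}D\big].$$

For a pair $\mathbf R=(R_1,R_2)$ of positive semidefinite matrices, let
$$J(\mathbf R)=\psi(R_1)+\psi(R_2)-m^2\Phi_C(R_1,R_2).$$
Let $\varphi_{\mathbf R}$ be the density under which the columns of $u$ and $v$ are independent centered complex Gaussians, with covariances $I+R_1$ and $I+R_2$ respectively. Let
$$\Omega(\mathbf R,\eta)=\{x:\|Q_u-I-R_1\|+\|Q_v-I-R_2\|\le\eta\}.$$
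On this set, $\pi^{-2rd}e^{-|x|^2}=\varphi_{\mathbf R}(x)e^{-d[\psi(R_1)+\psi(R_2)+O(\eta)]}$. Consequently, on the same set,
$$\pi^{-2rd}e^{-\langle x,Kx\rangle}=\Lambda_x\,\varphi_{\mathbf R}(x)\,\exp\big\{-d\,[J(\mathbf R)+m^2\operatorname{tr}D+O(\eta)]\big\}. \tag{7}$$
The error term is deterministic, and uniform over bounded $\mathbf R$ and $\eta\le1$.

### B.3 False Alarms

**Lemma B.2.** *(i) For $\lambda>1$ and $a<\mathcal J(\lambda)$, as $d\to\infty$,*
$$\mathbb P\big(\|\mathbb W\|\ge\sqrt\lambda+1/\sqrt\lambda\big)\le e^{-ad+o(d)}.$$

*(ii) For all $d$ and $t\ge0$, $\mathbb P(\|\mathbb W\|\ge C'+t)\le e^{-dt^2/c_*}$, where $C'$ depends only on the section.*

*Proof.* For unit $u,v$, (2) and (5) bound the variance of $\operatorname{Re}\langle u,\mathbb Wv\rangle$ by $c_*/(2d)$. So (ii) follows from (T1). For (i), take $m=\lambda^{-1/2}$.

**Step 1: An integral with small mean.** By (5) and convexity of $\psi$, every pair $\mathbf R$ of total trace one has $J(s\mathbf R)>a$ for some $s$. By compactness, we may take $s\le s_0$ for a fixed $s_0$. Choose a finite $\eta/2$-net $\mathcal R$ within the set of pairs with total trace at most $s_0$ and $J>a$. Put
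$$\Omega=\bigcup_{\mathbf R\in\mathcal R}\Omega(\mathbf R,\eta),\qquad \Xi=\pi^{-2rd}\int_\Omega e^{-\langle x,Kx\rangle}dx .$$
Since $\mathbb E\Lambda_x=1$, (7) gives $\mathbb E\,\Xi\le|\mathcal R|\,e^{-d[a+m^2\operatorname{tr}D-O(\eta)]}$.

**Step 2: A large norm makes the integral large.** Suppose that $\|\mathbb W\|\ge m+1/m$ and that Lemma B.1(i) holds with accuracy $\eta/8$. Since $D\preceq I$, the matrix $K$ has a unit eigenvector $w=(w_1,w_2)$ with nonpositive eigenvalue. Choose $s\le s_0$ with $J(sw_1w_1^*,sw_2w_2^*)>a$.

For $x=y+\sqrt{sd}\,w$, we have $\langle x,Kx\rangle\le\langle y,K_+y\rangle$. Given $K$, let $y$ be centered complex Gaussian with covariance $K_+^{-1}$. Then
$$\Xi\ge\mathbb P_y\big(y+\sqrt{sd}\,w\in\Omega\big)/\det K_+ .$$
The two Gram matrices of $x$ have means within $\eta/8$ of $I+sw_iw_i^*$. Their variances are $O(1/d)$, because $\|K_+^{-1}\|$ is bounded. So the probability is at least $1/2$ for large $d$, and $\Xi\ge\frac12e^{-d[m^2\operatorname{tr}D+\eta]}$.

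Markov's inequality now bounds the probability in (i) by $2|\mathcal R|e^{-d[a-O(\eta)]}+e^{-cd^2}$. Let $\eta\downarrow0$. ∎

### B.4 Hidden Signals

For a prior $\nu$ on the means $b=(b_j)$ of $(G_j)$, let $\mathbb P_\nu$ be the mixture and $\Lambda$ its likelihood ratio.

**Lemma B.3.** *For every $\varepsilon\in(0,1)$, there are a section, priors $\nu=\nu_L$ and numbers $q_L=o(L)$ such that $\mathbb P_\nu(\Lambda\le q_L)\to1$ and, on the support of $\nu$ for large $L$,*
$$\Big\|\sum_jC_j\otimes b_j\Big\|\ge(1-\varepsilon)\theta_*\sqrt d,\qquad \max_j\|b_j\|=O(\theta_*\sqrt d).$$

*Proof.* For the means (6), put $N_x=d^{-1/2}\sum_jC_j\otimes b_j(x)$. This matrix has rank at most $r^2$. Polar decomposition of $u$ and $v$ gives
$$\|N_x\|=m\Big\|\sum_jC_j\otimes\overline{Q_u^{1/2}C_jQ_v^{1/2}}\Big\|. \tag{8}$$
If $Q_u$ and $Q_v$ are bounded, then $\|b_j(x)\|=O(\sqrt d)$.

**Case 1: $\kappa<\infty$ and $\Theta(\kappa)>1$.** Choose $1<\theta<\sqrt\lambda<\sqrt{\Theta(\kappa)}$ with $\theta>(1-\varepsilon)\sqrt{\Theta(\kappa)}$. Choose $a$ with $\mathcal J(\lambda)<a<\kappa$, and put $m=\lambda^{-1/2}$. There are a section and $R\succ0$ on it with $\sup_sJ(sR,sR)<a$.

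At $Q_u=Q_v=I+sR$, the right side of (8) is continuous in $s$. It is at most $m<1$ at $s=0$. It tends to infinity with $s$, since $R$ is invertible and $\sum C_j\otimes\overline{C_j}\ne0$. Fix $s$ at which it lies strictly between $\theta$ and $1/m$, and put $\mathbf R=(sR,sR)$.

Draw $x$ from $\varphi_{\mathbf R}$ conditioned on $\Omega(\mathbf R,d^{-1/4})$, a set whose probability tends to one. Let $\nu$ be the law of $b(x)$. Integrating (7) shows that, whenever $K\succ0$,
$$\Lambda\le e^{d[J(\mathbf R)+m^2\operatorname{tr}D+o(1)]}/\det K .$$
Under $\mathbb P_\nu$ and given $x$, the matrix $K$ is a null copy of itself minus $m\breve N_x$. Lemma B.1(ii) therefore gives $\Lambda\le e^{ad}$ w.h.p. Finally, $e^{ad}=o(L)$ because $a<\kappa$.

**Case 2: $\kappa<\infty$ and $\Theta(\kappa)=1$.** The number $t=\|\sum C_j\otimes\overline{C_j}\|\le1$ is the norm of $R\mapsto\sum C_jRC_j^*$ for the Frobenius inner product. Since (2) is optimal, some section has $t>\theta:=1-\varepsilon/2$. Put $m=\theta/t<1$. Let $u/\sqrt d$ and $v/\sqrt d$ be independent and uniform among matrices with orthonormal rows. Then $\|N_x\|=\theta$.

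For an independent copy $x'$, put $O_1=uu'^*/d$ and $O_2=vv'^*/d$. Then
$$\mathbb E_0\Lambda^2=\mathbb E\exp\Big\{2m^2d\operatorname{Re}\sum_j\operatorname{tr}(O_1^*C_jO_2C_j^*)\Big\}\le\Big(\mathbb E\,e^{m^2d\|O_1\|_F^2}\Big)^2 .$$
The matrix $O_1$ is an $r\times r$ corner of a Haar unitary. Its density on $\{\|O\|<1\}$ is proportional to $\det(I-OO^*)^{d-2r}$ [7]. Integrating over $\|O\|_F\le d^{-1/2}$ shows that the normalizing factor is $O(d^{r^2})$. The density is thus at most $Cd^{r^2}e^{-(d-2r)\|O\|_F^2}$. Since $m<1$, we get $\mathbb E_\nu\Lambda=\mathbb E_0\Lambda^2=O(1)$. Take $q_L=\sqrt L$.

**Case 3: $\kappa=\infty$.** Here $\theta_*^2d\sim c_*\log L$. Choose a section with $r=1$ and $\sigma^2:=\sum|C_j|^2>(1-\varepsilon/2)c_*$. Put $\beta^2=(1-\varepsilon/2)\log L$. Let $b_j$ have the single nonzero entry $\beta\overline{C_j}/\sigma$, in position $(1,1)$. Then $\|\sum C_j\otimes b_j\|=\beta\sigma$, and $\log\Lambda\sim\mathcal N(\beta^2,2\beta^2)$ under $\mathbb P_\nu$. Take $q_L=L^{1-\varepsilon/4}$. ∎

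## Appendix C. Proofs of Theorems 3.2 and 3.4

Given a section, put $\ell=\lfloor(L-1)/n\rfloor$ and $I_j=((j-1)\ell,j\ell]\cap\mathbb Z$. Define
$$G_j^\omega=\ell^{-1/2}\sum_{k\in I_j}e^{-i\omega k}Z_k .$$
Let $E_\omega$ be the $L\times r$ matrix with entries $L^{-1/2}e^{i\omega t}e_a(t/L)$. Uniformly in $k$ and $\omega$,
$$E_\omega^*\Delta_kE_\omega=e^{-i\omega k}\big(C(k/L)+O(1/L)\big). \tag{9}$$
In particular, $E_\omega^*E_\omega=I+o(1)$.

### C.1 Proof of Theorem 3.2(a)

Apply Lemma B.3 with $\varepsilon/2$. Let $\mathcal F=(2\pi/\ell)\mathbb Z\cap[\pi/4,3\pi/4]$, so that $|\mathcal F|\asymp L$. By orthogonality of characters, the $G_j^\omega$ with $\omega\in\mathcal F$ are independent standard complex Gaussian matrices.

Draw $\omega$ uniformly from $\mathcal F$ and $b$ from $\nu$. Set
$$B_k=2(T\ell)^{-1/2}\operatorname{Re}(e^{i\omega k}b_j)\quad(k\in I_j), \tag{10}$$
and set $B_k=0$ for all other $k$. Then $\sum_k\|B_k\|=O(\delta_*)$.

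**Step 1: The signal is large enough.** The function $C$ is Lipschitz, so summation by parts gives $\sum_{k\in I_j}e^{-2i\omega k}C(k/L)=O(1)$. Also $\sum_{k\in I_j}C(k/L)=LC_j/\sqrt n+o(L)$. By (9),
$$(E_\omega\otimes I)^*\mathcal T(B)(E_\omega\otimes I)=\sqrt{L/T}\sum_jC_j\otimes b_j+o(\delta_*).$$
Hence $\|\mathcal T(B)\|\ge(1-\varepsilon)\delta_*$ for large $L$.

**Step 2: The signal cannot be detected.** Adding $\sqrt TB$ to $Z$ shifts each $G_j^\omega$ by $b_j$ and leaves all orthogonal coordinates unchanged. The likelihood ratio of the mixture is therefore $|\mathcal F|^{-1}\sum_\omega\Lambda^\omega$. Under the null, the $\Lambda^\omega$ are independent copies of $\Lambda$.

The variable $\Lambda\mathbf 1\{\Lambda\le q_L\}$ has null mean $\mathbb P_\nu(\Lambda\le q_L)\to1$, and variance at most $q_L=o(|\mathcal F|)$. The discarded part has mean $o(1)$. So the average tends to one in $L^1$, and the mixture approaches the null in total variation. ∎

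### C.2 The Upper Bound in Theorem 3.2(b)

In this subsection, constants written $C$ are absolute.

**Step 1: Localization.** Fix a small $\eta>0$. Put $h=\lceil\eta L\rceil$, $L'=L+h$ and $r=\lceil8\eta^{-3}\rceil$. Extend $Z$ to $|k|<L'$, and let $\mathcal T'$ be the resulting block Toeplitz matrix. Let the $e_a$ be the normalized indicators of $r$ equal cells. Use length $L'$ in the definitions of $\ell$, $G_j^\omega$ and $E_\omega$. Let $P_\omega$ project onto the range of $E_\omega\otimes I_d$.

For $u=(u_l)_{l\le L}$, extended by zero, define
$$u^\omega_t=h^{-1/2}\sum_{s=0}^{h-1}e^{i\omega s}u_{t-s}\qquad(1\le t\le L').$$
Averaging over the $L'$ frequencies $\omega\in(2\pi/L')\mathbb Z\cap[0,2\pi)$ gives
$$\operatorname{avg}\langle u^\omega,\mathcal T'v^\omega\rangle=\langle u,\mathcal T(Z)v\rangle,\qquad \operatorname{avg}\|u^\omega\|^2=\|u\|^2 .$$

After removing the modulation $e^{i\omega t}$, the vector $u^\omega$ equals $\sum_le^{-i\omega l}h^{-1/2}\mathbf 1_{[l,l+h)}\otimes u_l$. Each indicator is constant on all but two cells. Cross terms vanish on averaging, so
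$$\operatorname{avg}\|(I-P_\omega)u^\omega\|^2\le2h^{-1}\lceil L'/r\rceil\,\|u\|^2\le\eta^2\|u\|^2 .$$
By Cauchy–Schwarz,
$$\|W_L\|\le\sqrt{L'/L}\,\Big(\max_\omega\|P_\omega W_{L'}P_\omega\|+2\eta\|W_{L'}\|\Big). \tag{11}$$

**Step 2: Comparison with one band.** Let $\mathbb W^\omega=d^{-1/2}\sum_jC_j\otimes G_j^\omega$. Choose $n$ so that $C(\cdot)$ is within $\eta/(2r^2)$, in $L^2$, of its averages over the intervals $((j-1)/n,j/n]$.

Consider $(E_\omega\otimes I)^*W_{L'}(E_\omega\otimes I)-\mathbb W^\omega$. By (9), for large $L$ each of its $r^2$ blocks has i.i.d. Gaussian entries of variance at most $\eta^2/(r^4d)$. By (T1), its norm is at most $C\eta\theta_*$ with probability at least $1-L^{-2}$.

An entry $g$ of $G_j^\omega$ has $\mathbb E|g|^2=1$ and $|\mathbb Eg^2|\le1/(\ell|\sin\omega|)$. Call $\omega$ *regular* if this bound is at most $\eta/n$. Only boundedly many frequencies are not regular. For regular $\omega$, a real-linear change makes each entry standard complex Gaussian and moves it by at most $\eta/n$ in $L^2$. Applying (T1) again gives, for regular $\omega$,
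$$\mathbb P\big(\|P_\omega W_{L'}P_\omega\|>(1+o(1))(z+C\eta\theta_*)\big)\le\mathbb P(\|\mathbb W\|>z)+2L^{-2}. \tag{12}$$

**Step 3: Union bound.** Suppose $\kappa<\infty$. Take $\lambda>\Theta(\kappa)$, $a\in(\kappa,\mathcal J(\lambda))$ and $z=\sqrt\lambda+1/\sqrt\lambda$. Lemma B.2(i) gives $L'\,\mathbb P(\|\mathbb W\|>z)\to0$. At the nonregular frequencies, $\|\mathbb W^\omega\|\le2+o_{\mathbb P}(1)$ by (5), (T4) and (T1), since $\|\operatorname{Cov}\mathbb W^\omega\|=O(1/d)$.

If $\kappa=\infty$, take $z=(1+\eta)\theta_*$ and use Lemma B.2(ii). At the nonregular frequencies, $\|\mathbb W^\omega\|=O_{\mathbb P}(1)=o_{\mathbb P}(\theta_*)$.

Now combine (3), (11) and (12). Let $\eta\downarrow0$ and, in the first case, $\lambda\downarrow\Theta(\kappa)$. This gives $\|W_L\|\le(1+o_{\mathbb P}(1))(\theta_*+1/\theta_*)$. ∎

### C.3 Outliers for Signals of Any Rank

Let $\phi_\omega=L^{-1/2}(e^{i\omega t})_{t\le L}$. The matrices $O_i$ below are needed only in Appendix D.

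**Lemma C.1.** *Let $\kappa<\infty$. Let $O_1,O_2$ be deterministic real matrices of equal size, with orthonormal rows, such that*
$$\sup_\omega\|(I-O_i^\top O_i)(\phi_\omega\otimes I_d)\|\to0. \tag{13}$$
*Put $W=O_1W_LO_2^\top$. Then $\|W\|\ge2-o_{\mathbb P}(1)$. For fixed $\theta>1$ and any deterministic real $N$ with $\|N\|\ge\theta$,*
$$\|N+W\|\ge\theta+1/\theta-o_{\mathbb P}(1).$$

*Proof.* By (3), $\|W\|$ has bounded moments, so we may assume that $\|N\|$ is bounded. Write $H=\breve W=\sum_ig_iA_i$, with independent standard normal $g_i$ and real symmetric $A_i$. Put $\mathcal S(F)=\sum_iA_iFA_i$. By (4), the Gram matrix $(\operatorname{tr}A_iA_j)$ has norm at most $v^2:=2/d$. Matrix errors $o(1)$ are in operator norm.

**Step 1: $\mathcal S(I)=I+o(1)$ and $\mathcal S(\breve N)=o(1)$.** For deterministic $F$ and $R=d^{-1}\operatorname{Tr}_dF$,
$$\mathbb E\,W_LFW_L^\top=L^{-1}\sum_k\Delta_kR\Delta_k^\top\otimes I_d .$$
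The first factor is Toeplitz with symbol $\phi_\omega^*R\phi_\omega$. It equals $I$ for $F=I$, and is $o(1)$ for $F=I-O_2^\top O_2$ by (13). The same holds for the transpose. Hence $\mathcal S(I)\preceq I$ and $\mathcal S(I)=I+o(1)$. In particular, $\mathcal S$ is a contraction.

Next, $W$ is a compression of $\mathcal C=(dL)^{-1/2}\sum_k\Pi^k\otimes Z_k$, where $\Pi$ is the cyclic shift of order $2L-1$. Work in the eigenbasis of $\Pi$, and use $\mathbb EZ_kF_0Z_k=F_0^\top$. The $(\omega,\omega')$ block of $\mathbb E\,\mathcal CF\mathcal C$ is
$$\frac{2L-1}{dL}\,\mathbf 1\{\omega'=-\omega\}\,(F_{\omega\omega'})^\top .$$
So $\|\mathbb E\,\mathcal CF\mathcal C\|\le2\|F\|/d$, and $\|\mathcal S(\breve N)\|=\|\mathbb EWN^\top W\|=O(1/d)$.

**Step 2: Factorization.** For matrices $F_1,F_2$, a unit vector $x$ and the standard basis $(\mathbf e_l)$,
$$\begin{aligned}\sum_j\|\mathcal S(F_1A_jF_2)x\|^2&=\sum_{l,j}\Big[\operatorname{tr}\Big(A_jF_2\Big(\sum_iA_ix\mathbf e_l^\top A_i\Big)F_1\Big)\Big]^2\\&\le v^2\|F_1\|^2\|F_2\|^2\sum_{i,i'}\langle A_ix,A_{i'}x\rangle\operatorname{tr}(A_iA_{i'})\\&\le v^4\|F_1\|^2\|F_2\|^2 .\end{aligned}$$
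Let $F,F'$ be fixed words in $H$ and $\breve N$. The Poincaré inequality and the last bound give $\mathbb E\|\mathcal S(F-\mathbb EF)^\top x\|^2=O(v^4)$, uniformly in $x$. By Cauchy–Schwarz,
$$\mathbb E[\mathcal S(F)F']=\mathcal S(\mathbb EF)\,\mathbb EF'+o(1).$$

**Step 3: Moments.** For a word $F_0$, Gaussian integration by parts gives $\mathbb E[HF_0]=\sum\mathbb E[\mathcal S(F)F']$, summed over all factorizations $F_0=FHF'$. Let $\mu$ be the semicircle law on $[-2,2]$. Its moments satisfy $\mu_a=\sum_{c=0}^{a-2}\mu_c\mu_{a-2-c}$. Induction on the length of the word gives
$$\mathbb EH^a=\mu_aI+o(1),\qquad \mathbb EH^a\breve NH^b=\mu_a\mu_b\breve N+o(1).$$
In the second formula, the factorizations in which $F$ contains $\breve N$ contribute $o(1)$, by Step 1.

**Step 4: A test vector.** Let $x$ be a top unit eigenvector of $\breve N$, and let $y=p(H)x$ for a real polynomial $p$. By (4) and (T1), $\operatorname{Var}\|N+W\|\le1/d$. Taking expectations in $\|N+W\|\,\|y\|^2\ge\langle y,(\breve N+H)y\rangle$ gives
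$$\mathbb E\|N+W\|\int p^2\,d\mu\ge\|N\|\Big(\int p\,d\mu\Big)^2+\int t\,p(t)^2\,d\mu(t)-o(1).$$
Let $p$ approximate $(z-t)^{-1}$ uniformly on $[-2,2]$, where $z=\theta+1/\theta$. For that function, $\int p\,d\mu=1/\theta$ and $\int tp^2d\mu=z\int p^2d\mu-1/\theta$. Hence $\liminf\mathbb E\|N+W\|\ge z$. For $N=0$, let $p^2\,d\mu$ concentrate near $2$ instead. The variance bound completes the proof. ∎

### C.4 Completion of the Proof of Theorem 3.2

Put $N=\sqrt{T/(dL)}\,M$. If $\kappa=\infty$, testing against the top singular vectors of $N$ and using (4) gives $\|N+W_L\|\ge\|N\|-O_{\mathbb P}(1)$. If $\kappa<\infty$, Lemma C.1 applies with $O_i=I$. Part (c) follows in both cases, since for $\theta\ge1$
$$\frac{(1+\varepsilon)\theta+((1+\varepsilon)\theta)^{-1}}{\theta+\theta^{-1}}\ge1+\frac{\varepsilon^2}{2(1+\varepsilon)}>1+\frac{\varepsilon^2}4 .$$

It remains to prove the lower bound in (b). If $\theta_*\to1$, it is the first claim of Lemma C.1. Otherwise, apply the two bounds just used to the mixture (10), with $\varepsilon$ small. That mixture approaches the null in total variation, so the same bounds hold under the null. Let $\varepsilon\downarrow0$. ∎

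### C.5 Proof of Theorem 3.4

Under the stated alternative, all $n=(2L-1)d^2$ entries of $B$ equal $\delta/(dL)$. Giving them independent random signs does not change the law of the observed absolute values. The likelihood ratio of the resulting mixture has null second moment
$$\cosh\big(T\delta^2/(dL)^2\big)^n\le\exp\{T^2\delta^4/(d^2L^3)\}\to1 .$$
This proves the first claim.

The Wald statistic $\sum_k\|\sqrt TB_k+Z_k\|_F^2$ is chi-squared with $n$ degrees of freedom and noncentrality $\Delta\ge T\|M\|_F^2/L\ge T\delta^2/L$. Its mean is $n+\Delta$ and its variance is $2n+4\Delta$. Since $\Delta/\sqrt n\to\infty$, Chebyshev's inequality proves the second claim. ∎

## Appendix D. Time-Series Reduction: Proof of Theorem 3.5

Shifting $X$ in time preserves the assumptions, so take $\tau=0$. For a process $\xi$, let $\xi_{[t]}$ stack $\xi_{t+1},\dots,\xi_{t+L}$. Put $\widehat\Sigma_{\zeta\xi}=T^{-1}\sum_{t=1}^T\zeta_{[t]}\xi_{[t]}^\top$. Recall that $\rho\to0$.

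### D.1 Concentration of Lag-Embedded Covariances

**Lemma D.1.** *Let $\zeta,\xi$ be centered, jointly stationary Gaussian processes in $\mathbb R^d$, with spectral densities bounded by $a^2I$ and $b^2I$.*

*(i) W.h.p., $\|\widehat\Sigma_{\zeta\xi}-\mathbb E\widehat\Sigma_{\zeta\xi}\|\le Cab\rho$.*

*(ii) For unit vectors $u,v$, $\operatorname{Var}(u^\top\widehat\Sigma_{\zeta\xi}v)\le2a^2b^2L/T$.*

*(iii) If $\zeta,\xi$ are independent standard white noises, then $\widehat\Sigma_{\zeta\xi}=T^{-1/2}\mathcal T(Z)+O_{\mathbb P}(\rho^2)$ for a standard Gaussian array $Z$.*

*Proof.* (i) Let $\tilde\zeta,\tilde\xi$ be the processes set to zero outside $[2,T+L]$. Then
$$T^{-1}\sum_{t\in\mathbb Z}\tilde\zeta_{[t]}\tilde\xi_{[t]}^\top=\mathcal T(\Gamma),\qquad \Gamma_k=T^{-1}\sum_s\tilde\zeta_s\tilde\xi_{s-k}^\top .$$
We use two facts. The norm of a block Toeplitz or Hankel matrix is at most the supremum of its symbol. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $L$ is at most twice its maximum over $8L$ equally spaced points.

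The terms with $t\le0$ sum to $T^{-1}$ times a product of two Hankel matrices. The first has symbol $\sum_{s=2}^Le^{i\omega s}\zeta_s$. By (T1) and the grid bound, its supremum has second moment $O(a^2L(d+\log L))$. The second factor and the terms with $t>T$ are treated in the same way. Therefore
$$\mathbb E\|\mathcal T(\Gamma)-\widehat\Sigma_{\zeta\xi}\|=O(ab\rho^2). \tag{14}$$

For unit $x,y\in\mathbb R^d$, the real and imaginary parts of $\sum_ke^{-i\omega k}x^\top\Gamma_ky$ are Gaussian quadratic forms. Their matrices have operator norm $O(abL/T)$ and Frobenius norm $O(ab\sqrt{L/T})$. Apply (T2) with $t=C(d+\log L)$. Take a union bound over the frequency grid and over $1/4$-nets for $x$ and $y$. This gives $\|\mathcal T(\Gamma-\mathbb E\Gamma)\|\le Cab\rho$ w.h.p., and (14) completes (i).

(ii) The process $u^\top\zeta_{[t]}$ has spectral density at most $a^2L$, and $v^\top\xi_{[t]}$ has variance at most $b^2$. Let $S_1,S_2$ be their $T\times T$ covariance matrices. The variance in question is at most $2T^{-2}\operatorname{tr}(S_1S_2)\le2a^2b^2L/T$.

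(iii) Given $\xi$, the $d$ rows of $\sqrt T(\Gamma_k)_k$ are independent centered Gaussians with covariance
$$G=T^{-1}\sum_{s=2}^{T+L}w_sw_s^\top,\qquad w_s=(\tilde\xi_{s-k})_{|k|<L}.$$
In the Loewner order, $G$ lies between the sum over unpadded windows and the sum over all $s\in\mathbb Z$. By (i) and (14), with $2L-1$ lags, both sums are $I+O_{\mathbb P}(\rho)$.

Write $\sqrt T\,\Gamma=ZG^{1/2}$, with $Z$ standard and independent of $\xi$. Increasing the covariance of a centered Gaussian vector increases its expected norm. So, given $\xi$, the expected norm of $T^{-1/2}\mathcal T(Z(G^{1/2}-I))$ is at most $C\rho\|G^{1/2}-I\|$, by (3). Together with (14), this proves (iii). ∎

### D.2 Whitening

The inverse square root is Lipschitz in operator norm on matrices bounded below by a positive constant. Under (A1), Lemma D.1(i) therefore gives, w.h.p.,
$$\widehat A=A+\Sigma_{VV}^{-1/2}(\widehat\Sigma_{VU}-\Sigma_{VU})\Sigma_{UU}^{-1/2}+O(\rho\|A\|+\rho^2). \tag{15}$$

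**Lemma D.2.** *Under (A1)–(A3), there are $L'=(1+o(1))L$ and deterministic $O_1,O_2$ with orthonormal rows, satisfying (13) at length $L'$, such that*
$$\widehat A=A+\sqrt{dL'/T}\;O_1W_{L'}O_2^\top+o_{\mathbb P}(\rho).$$

*Proof.* We identify a filter with its transfer function. All filters below have real coefficients.

**Step 1: Independent innovations.** The processes $\xi=f_{XX}^{-1/2}X$ and $\zeta^0=f_{YY}^{-1/2}Y$ are white. Their cross-spectrum $g$ satisfies $\|g\|\le C_0\gamma_L$. So $\zeta=(I-gg^*)^{-1/2}(\zeta^0-g\xi)$ is white and independent of $\xi$. The spectral density of $\zeta-\zeta^0$ is uniformly $o(1)$.

**Step 2: Short filters.** Put $h=\lceil L\sqrt{\gamma_L}\rceil$ and $L'=L+2h$. Split the Fejér integral at $\gamma_L^{-1/4}/h$. By (A1) and (A2), Fejér means of order at least $h$ approximate $f$ and $f^{1/2}$ uniformly, within $O(\gamma_L^{1/4})$.

Let $a_1,a_2$ be the Fejér means of order $h$ of $f_{YY}^{1/2}$ and $f_{XX}^{1/2}$. Then $Y-a_1\zeta$ and $X-a_2\xi$ have spectral densities $o(1)$. Let $F_i$ be the $dL\times dL'$ matrix of convolution by $a_i$. We have $F_1F_1^\top=\Sigma_{VV}+o(1)$ and $F_2F_2^\top=\Sigma_{UU}+o(1)$. Parts (i) and (iii) of Lemma D.1 give
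$$\widehat\Sigma_{VU}-\Sigma_{VU}=\sqrt{dL'/T}\,F_1W_{L'}F_2^\top+o_{\mathbb P}(\rho).$$
Put $O_i=(F_iF_i^\top)^{-1/2}F_i$. Since $\|A\|\le C_0\gamma_L$, the expansion follows from (15).

**Step 3: Condition (13).** Let $\phi'_\omega$ denote $\phi_\omega$ at length $L'$. For unit $x\in\mathbb C^d$, the vector $F_1(\phi'_\omega\otimes x)$ equals $\sqrt{L/L'}\,\phi_\omega\otimes a_1(\omega)x$, up to a phase. Put $y=\phi_\omega\otimes f_{YY}(\omega)^{-1/2}x$. Then $|\langle y,F_1(\phi'_\omega\otimes x)\rangle|\to1$.

Also $\|F_1^\top y\|^2=y^*\Sigma_{VV}y+o(1)\to1$, because $(\phi_\omega\otimes I)^*\Sigma_{VV}(\phi_\omega\otimes I)$ is a Fejér mean of $f_{YY}$. Both limits are uniform in $\omega$ and $x$. So $\phi'_\omega\otimes x$ is within $o(1)$ of the range of $F_1^\top$, which is (13). The argument for $F_2$ is the same. ∎

### D.3 Completion of the Proof

**Parts (b) and (c).** Replacing $L$ by $L'$ changes $\theta_*$ by a factor $1+o(1)$, since $\Theta(a\kappa)\le a\Theta(\kappa)$ for $a\ge1$. The upper bound in (b) follows from Lemma D.2 and Theorem 3.2(b). The limit for white noises follows from (15) and Lemma D.1(iii). For $\kappa<\infty$, part (c) follows from Lemmas D.2 and C.1, as in Section C.4. For $\kappa=\infty$, it is contained in (d).

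**Part (d).** The first claim follows from (15), Lemma D.1(i) and $\|A\|\le1$. Testing (15) against the top singular vectors of $A$ and using Lemma D.1(ii) gives
$$\|\widehat A\|\ge(1-O_{\mathbb P}(\rho))\|A\|-O_{\mathbb P}\big(\sqrt{L/T}+\rho^2\big).$$
The last term is $o_{\mathbb P}(\delta_*)$. If $d=o(\log L)$, then $t_*\sim\delta_*$, and the second claim follows.

**Part (a).** Fix a small $\eta>0$. Use (1), with $B$ drawn from the prior (10) built for sample size $T'=(1+\eta)T$ and tolerance $\eta$. Since $\sum\|B_k\|=O(\rho)=o(\gamma_L)$, these processes satisfy (A1)–(A3). They have $\Sigma_{UU}=I$, $\Sigma_{VV}=I+O(\rho^2)$ and $\Sigma_{VU}=\mathcal T(B)$. For small $\eta$ and large $L$, it follows that $\|A\|\ge(1-\varepsilon)\delta_*$.

Reveal the whole process $X$, whose law does not depend on $B$. Given $X$, the observed $Y_s$ follow a Gaussian linear model. Its Gram matrix is $T(I+o_{\mathbb P}(1))$, by Lemma D.1(i). So w.h.p. the least-squares estimator, which is sufficient, equals $B$ plus centered Gaussian noise with covariance at least $I/T'$.

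This estimator can be simulated from the matrix model at sample size $T'$ by adding independent noise. By Section C.1, the mixture therefore approaches the law at $B=0$ in total variation. ∎

## Appendix E. Proof of Theorem 3.6

Fix $\alpha'\in(\alpha,1)$. Let $F$ be the distribution function of $\|W_L\|$, and choose $z$ with $F(z)=1-\alpha'$. By Theorem 3.2(b), $z\sim\theta_*\sim\sqrt{c_*\log L}$. Put $z_s=z(1-sL^{-1/4})$.

**Step 1: Little mass lies just below $z$.** Use the localization of Section C.2 with $\eta$ small. Consider the symmetric convex events $\{\|P_\omega W_{L'}P_\omega\|\le0.93\,\theta_*\}$ and $\{\|W_{L'}\|\le C\theta_*\}$. By (11), their intersection implies $\|W_L\|\le0.95z$.

By (12) and Lemma B.2(ii), the event at each regular frequency fails with probability at most $L^{-0.84}$. The boundedly many other events hold w.h.p. By (T5), $F(0.95z)\ge\exp(-L^{1/5})$ for large $L$. Also by (T5), $\log F$ is concave. Hence
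$$\log F(z)-\log F(z_2)\le\frac{z-z_2}{z_2-0.95z}\,L^{1/5}\to0 .$$
Thus $F(z_2)\to1-\alpha'$.

**Step 2: The signal does not create a larger singular value.** Put $H=\breve W_L$ and $N=\sqrt{T/L}\,A$. Then $N$ has rank one, and $\|N\|\le(1-\varepsilon)\theta_*$ because $\Sigma_{VV}\succeq I$. Let $x$ be a top unit eigenvector of $\breve N$, so that $\breve N\preceq\|N\|xx^\top$. Let $\mu_x$ be the spectral measure of $H$ at $x$.

Wick's formula writes $\mathbb EH^{2p}$ as a sum over $(2p-1)!!$ pairings. Each term is a nonnegative matrix with row and column sums at most one. Indeed, each term carries the factor $L^{-p}$, a step opening a pair has $L$ choices, and a step closing a pair has at most one. Hence
$$\mathbb E\int e^{st}\,d\mu_x(t)\le e^{s^2/2},\qquad \mathbb E\,\mu_x(|t|>0.9z_1)\le2e^{-0.405z_1^2}=o(L^{-1/4}),$$
where the last step uses $0.405\,c_*>1/4$.

On the event $\|W_L\|\le z_2$,
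$$\big|z_1\langle x,(z_1-H)^{-1}x\rangle-1\big|\le\frac{10}{z_1}\int|t|\,d\mu_x+L^{1/4}\mu_x(|t|>0.9z_1)=o_{\mathbb P}(1).$$
So, outside a further event of probability $o(1)$, we have $\|N\|\langle x,(z_1-H)^{-1}x\rangle<1$. This implies $z_1-H-\breve N\succ0$. By Step 1,
$$\mathbb P(\|N+W_L\|\ge z_1)\le\alpha'+o(1).$$

**Step 3: Transfer to the sample operator.** In (1), the process $Y-\zeta$ has spectral density $O(\rho^2)$, and $\Sigma_{VV}=I+O(\rho^2)$. By (15) and Lemma D.1,
$$\sqrt{T/L}\,\widehat A=N+W_L+O_{\mathbb P}(\rho z).$$
The same holds under the null, with $N=0$. Since $T\ge L^2$, we have $\rho=o(L^{-1/4})$.

The size condition and $\alpha<\alpha'$ force $\sqrt{T/L}\,t_L\ge z_{1/2}$ for large $L$. By Step 2, the power is then at most $\alpha'+o(1)$. Let $\alpha'\downarrow\alpha$. ∎

## References

[1] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).

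[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).

[3] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

[4] Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47 (2019).

[5] N. Bettache, C. Butucea and M. Sorba. Fast non-asymptotic testing and support recovery for large sparse Toeplitz covariance matrices. arXiv:2102.06817.

[6] C. Butucea and R. Zgheib. Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. arXiv:1506.01557.

[7] B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Related Fields* 133 (2005).

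[8] A. Garsia, E. Rodemich and H. Rumsey. On some extremal positive definite functions. *J. Math. Mech.* 18 (1969).

[9] A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* 48 (2020).

[10] A. Guionnet, J. Husson and J. Reker. LDP for the largest eigenvalue of Kronecker random matrices. arXiv:2512.15953.

[11] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* 162 (2005).

[12] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[13] P. Loubaton. On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. arXiv:1405.2006.

[14] M. W. Meckes. On the spectral norm of a random Toeplitz matrix. *Electron. Commun. Probab.* 12 (2007).

[15] A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *Advances in Neural Information Processing Systems* 28 (2015).

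[16] A. Onatski. Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349.

[17] A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41 (2013).

[18] A. Rodriguez Dominguez. Order-constrained spectral causality for multivariate time series. arXiv:2601.01216.

[19] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48 (2014).

[20] A. Sen and B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.* 41 (2013).

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[22] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104 (1991).

[23] H. Xiao and W. B. Wu. Covariance matrix estimation for stationary time series. *Ann. Statist.* 40 (2012).
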